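\documentclass[preprint,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\pdata}{p_{\rm data}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Replica Numbers at Which the Variational Gaussian Approximation Is a Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The variational Gaussian approximation for a parametric model gives a lower bound on $\log\E Z^r$ when the replica number $r$ is a positive integer. We determine the real $r>0$ for which this remains true, in the setting of weight decay, a Poisson number of samples and a replica-symmetric trial Hamiltonian. The bound holds for all nonnegative losses and all data distributions if and only if $r\in\{1,2\}\cup[3,\infty)$. For linear regression it holds for all data distributions if and only if $r\ge1$. At every excluded $r$ we construct a linear model with a convex loss, sparse inputs and few samples per parameter, whose unique stationary value exceeds the exact one by an amount proportional to the dimension $N$. For $r\ge1$ this order is optimal, since the excess is never more than $\frac N2\log(r/\lfloor r\rfloor)$. In the limit $r\to0$, a one-dimensional regression problem shows that the error can be arbitrarily large with either sign.
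\end{abstract}

\maketitle

\section{Introduction}

The replica method has been a basic tool in the statistical mechanics of learning for more than thirty years \cite{SST,EVdB}. It computes the moments $\E Z^r$ of the partition function at integer $r$ and continues the result to real $r$. The limit $r\to0$ gives the typical free energy, and other real values describe its large deviations over datasets.

When the integer moments cannot be computed exactly, one can approximate the replicated system by a Gaussian, as M\'ezard and Parisi did for random manifolds \cite{MP}. Malzahn and Opper combined this idea with a grand canonical ensemble and obtained learning curves of Gaussian process models for general data distributions \cite{MO}. Takahashi recently developed the corresponding variational Gaussian approximation (VGA) for parametric models \cite{Takahashi}. The justification in each case is the Gibbs--Bogoliubov inequality, which is Jensen's inequality on the space of $r$ replicas.

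However, that space exists only for integer $r$. Takahashi points out that the bound is not guaranteed as $r\to0$, shows in a toy model that the solution is a saddle point, and asks which variables should be maximized and which minimized. In this work we find exactly how far the bound extends. For the replica-symmetric (RS) VGA, it holds for all nonnegative losses and all data distributions if and only if
\begin{equation}
 r\in\gW:=\{1,2\}\cup[3,\infty).
\end{equation}
It therefore survives continuation to every real $r\ge3$, in any finite dimension and with no convexity or moment assumption. It fails between $1$ and $2$ and between $2$ and $3$, although it is true at the three endpoints. We also determine the order of the largest failure in these two gaps, and show that they close for linear regression. Below $r=1$ the error can have either sign at a unique stationary point, so no rule for selecting a stationary point restores a bound.

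Several earlier results are close to ours. Talagrand determined the limiting moments of order $r\ge0$ of the Sherrington--Kirkpatrick model, which are replica symmetric for $r\ge1$ \cite{Talagrand}. Interpolation bounds for Gaussian and Poisson disorder go back to Guerra \cite{Guerra} and to Franz and Leone \cite{FL}. These works use the structure of specific mean-field ensembles to fix the sign of a first derivative. We use an interpolation of the same type, but control its second derivative for an arbitrary model. Chen proved convexity of the normalized logarithmic moment in $r$ for Gaussian disorder \cite{Chen}, whereas our convexity is in the disorder at fixed $r$. Kireeva and Mourrat showed that a concavity property of mutual information, valid for Gaussian channels, fails for general channels \cite{KM}. Their setting corresponds to the derivative in $r$ at $r=1$, and we borrow their device of expanding to second order at zero sample intensity. The underlying obstruction is that fractional entrywise powers do not preserve positive semidefiniteness \cite{FH}. To our knowledge, neither the bound at noninteger $r\ge3$ for general models nor the set $\gW$ has appeared before.

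Section~\ref{sec:setup} fixes the setup, and Section~\ref{sec:vga} defines the VGA at real replica number. Section~\ref{sec:general} proves the bounds that hold for every model. Section~\ref{sec:linear} treats linear models and contains the counterexamples. Section~\ref{sec:summary} collects the results. Two calculations are placed in the appendices.

\section{Setup}
\label{sec:setup}

We use the Gibbs posterior of Ref.~\cite{Takahashi}, with parameter $\theta\in\R^N$, inverse temperature $\beta>0$ and weight decay $\lambda>0$. Rescaling $\theta$ and the loss, we may take $\beta=\lambda=1$. A \emph{model} consists of a data distribution $\pdata$, a mean sample size $n>0$, and a jointly measurable loss with $0\le l(\theta;z)<\infty$. We write
\begin{equation}
 w_z(\theta)=e^{-l(\theta;z)}\in(0,1],\qquad \pi=\gN(0,I_N),
\end{equation}
and $\E_z$ for the average over $z\sim\pdata$.

In the grand canonical formalism, the dataset $D$ consists of a Poisson$(n)$ number of independent samples from $\pdata$. The quantities of interest are
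\begin{equation}
 Z(D)=\int\prod_{z\in D}w_z(\theta)\,\pi(d\theta),\qquad \Phi_r=\log\E\,Z(D)^r\quad(r>0).
\end{equation}
For integer $r$, averaging over $D$ gives
\begin{equation}
 e^{\Phi_r}=\int\exp\Big(n\E_z\Big[\prod_{a=1}^r w_z(\theta^a)-1\Big]\Big)\prod_{a=1}^r\pi(d\theta^a).
 \label{eq:GC}
\end{equation}
Up to a constant factor, this is the grand canonical partition function of Refs.~\cite{MO,Takahashi}.

\section{Variational Gaussian Approximation at Real Replica Number}
\label{sec:vga}

The RS trial distribution is the law of $\theta^a=m+\xi+\eta^a$, where $\xi\sim\gN(0,q)$ and $\eta^a\sim\gN(0,\chi)$ are independent. The variational parameters are $m\in\R^N$ and the matrices $q\succeq0$ and $\chi\succ0$. We have absorbed into $q$ and $\chi$ the factors $1/n$ and $1/(\beta n)$ used in Ref.~\cite{Takahashi}. With $\bar w_z(u)=\E_\eta w_z(u+\eta)$, the variational free energy is
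\begin{align}
 \gF_r(m,q,\chi)&=S_r+n(J_r-1),\label{eq:F}\\
 S_r&=\frac{r-1}{2}\log\det\chi+\frac12\log\det(\chi+rq)-\frac r2\big(|m|^2+\Tr(q+\chi)-N\big),\\
 J_r&=\E_z\E_\xi\big[\bar w_z(m+\xi)^r\big].
\end{align}
For integer $r$, the term $-S_r$ is the relative entropy of the trial distribution with respect to $\pi^{\otimes r}$. Jensen's inequality in Eq.~\eqref{eq:GC} then gives
\begin{equation}
 \gF_r(m,q,\chi)\le\Phi_r\qquad\text{for all }m,q,\chi.
 \label{eq:bound}
\end{equation}
Equation~\eqref{eq:F} makes sense for every real $r>0$, and it is the continuation used in the replica method.

A \emph{stationary point} is a point of the parameter domain at which the gradient of $\gF_r$ vanishes. When $q$ is singular, the gradient is understood as a limit from the interior. For $r<1$, the inequality \eqref{eq:bound} fails trivially as $\chi\to0$ with $q\succ0$ fixed. The meaningful question there concerns stationary values, so all our counterexamples to \eqref{eq:bound} will be at a unique stationary point.

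\section{General Results}
\label{sec:general}

\begin{theorem}\label{thm:main}
If $r\in\gW$, then \eqref{eq:bound} holds for every model in every dimension.
\end{theorem}

\begin{theorem}\label{thm:corrected}
Let $r\ge1$ and $k=\lfloor r\rfloor$. For every model and all $m,q,\chi$,
\begin{equation}
 \gF_r(m,q,\chi)-\Phi_r\le\frac12\log\frac{\det(\chi+rq)}{\det(\chi+kq)}\le\frac N2\log\frac rk .
\end{equation}
\end{theorem}

\subsection{Interpolation}

Let $r\ge1$ and fix $m,q,\chi$. We realize the trial distribution as a Gaussian system in a random field, and then replace the field gradually by data. Put
\begin{equation}
 \Sigma=\chi+rq,\qquad \Delta=\frac{\chi^{-1}-\Sigma^{-1}}{r}\succeq0,\qquad h_\ast=\Sigma^{-1}m,
\end{equation}
and define, for $\Lambda\succ0$ and $h\in\R^N$,
\begin{equation}
 G(\Lambda,h,D)=\Big[(2\pi)^{-N/2}\int e^{-\frac12\theta^\top\Lambda\theta+h\cdot\theta}\prod_{z\in D}w_z(\theta)\,d\theta\Big]^r .
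\end{equation}
For $0\le t\le1$, let $\Lambda_t=(1-t)\chi^{-1}+tI_N$. Let $h_t\sim\gN((1-t)h_\ast,(1-t)\Delta)$, and let $D_t$ be an independent Poisson dataset of mean size $tn$. Set
\begin{equation}
 M(t)=\E\,G(\Lambda_t,h_t,D_t).
\end{equation}
Differentiation in $t$ is described by the operator
\begin{equation}
 \gA G=\Big(\partial_\Lambda[I_N-\chi^{-1}]-h_\ast\cdot\nabla_h-\tfrac12\Tr(\Delta\nabla_h^2)\Big)G
 +n\E_z\big[G(\Lambda,h,D+z)-G(\Lambda,h,D)\big].
 \label{eq:A}
\end{equation}
Here $\partial_\Lambda[\,\cdot\,]$ is a directional derivative, and $D+z$ is $D$ with one sample added.

\begin{lemma}\label{lem:path}
The function $M$ is continuous on $[0,1]$ and twice differentiable on $[0,1)$, with $M'=\E\,\gA G$ and $M''=\E\,\gA^2G$. Moreover,
\begin{equation}
 \log M(1)=\Phi_r,\qquad \log M(0)+\frac{M'(0)}{M(0)}=\gF_r(m,q,\chi).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:path}. Thus $\gF_r$ is the value at $t=1$ of the tangent to $\log M$ at $t=0$. It suffices to show that, for every $(\Lambda,h,D)$,
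\begin{equation}
 G\,\gA^2G\ge(\gA G)^2.
 \label{eq:key}
\end{equation}
Indeed, the Cauchy--Schwarz inequality then gives $M''\ge\E[(\gA G)^2/G]\ge(M')^2/M$. So $\log M$ is convex and lies above its tangent.

Fix $(\Lambda,h,D)$, and let $\langle\cdot\rangle$ be the Gibbs average defined by the integrand of $G$. Adding a sample multiplies the integrand by $w_z$. Shifting $(\Lambda,h)$ by $\delta=(\delta\Lambda,\delta h)$ multiplies it by
\[
 v_\delta(\theta)=e^{-\frac12\theta^\top\delta\Lambda\,\theta+\delta h\cdot\theta}.
\]
For a function $f$ of such a multiplier, let $\gT f$ be the differential part of Eq.~\eqref{eq:A} applied to $\delta\mapsto f(v_\delta)$ at $\delta=0$, plus $n\E_z[f(w_z)-f(1)]$. Define
\begin{equation}
 \rho(v)=\langle v\rangle^r,\qquad \psi_v=\frac{v}{\langle v\rangle}-1,\qquad C(v,v')=\langle\psi_v\psi_{v'}\rangle>-1,
\end{equation}
and
\begin{equation}
 K(v,v')=\langle vv'\rangle^r=\rho(v)\rho(v')\big(1+C(v,v')\big)^r.
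\end{equation}
Since $\gA$ has constant coefficients, $\gA G/G=\gT\rho$ and $\gA^2G/G=(\gT\otimes\gT)K$. Hence \eqref{eq:key} is the statement
\begin{equation}
 (\gT\otimes\gT)K\ge(\gT\rho)^2 .
 \label{eq:key2}
\end{equation}

\subsection{The bound for $r\ge3$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cases $r=1,2$ follow from Jensen's inequality, so let $r\ge3$. Taylor's theorem gives, for $C>-1$,
\begin{equation}
 (1+C)^r=\sum_{j=0}^3\binom rj C^j+R(C),\qquad R(C)=\binom r4(1+\zeta)^{r-4}C^4\ge0,
 \label{eq:taylor}
\end{equation}
with $\zeta$ between $0$ and $C$. We apply $\gT\otimes\gT$ to each resulting term of $K$.

The kernel $\rho(v)\rho(v')C(v,v')^j$ is the inner product of $\Psi_j(v)$ and $\Psi_j(v')$, where $\Psi_j(v)=\rho(v)\psi_v^{\otimes j}$ lies in the $j$-th tensor power of $L^2(\langle\cdot\rangle)$. The map $\delta\mapsto\Psi_j(v_\delta)$ is smooth near $0$, because the Gibbs density is bounded by a multiple of a Gaussian density. Since $w_z^2\le w_z$, we also have
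\[
 \|\Psi_j(w_z)\|^2\le\langle w_z\rangle^{2r-j}\le1 .
\]
Therefore $\gT\Psi_j$ is a well-defined vector, and $\gT\otimes\gT$ sends this kernel to $\|\gT\Psi_j\|^2$. For $j=0$ this is $(\gT\rho)^2$.

The remaining kernel is $\rho(v)\rho(v')R(C(v,v'))$. Since $\psi_1=0$, we have $C(v_\delta,w_z)=O(|\delta|)$ for each $z$, and $C(v_\delta,v_{\delta'})=O(|\delta||\delta'|)$. This kernel therefore vanishes to fourth order at $v=1$ in each argument. The derivatives in $\gT$ have order at most two, so they annihilate it, as does evaluation at $v=1$. Only the two data averages remain. Altogether,
\begin{equation}
 (\gT\otimes\gT)K-(\gT\rho)^2=\sum_{j=1}^3\binom rj\|\gT\Psi_j\|^2
 +n^2\,\E_{z,z'}\big[\rho(w_z)\rho(w_{z'})R\big(C(w_z,w_{z'})\big)\big],
\end{equation}
where $z,z'$ are independent. Every term on the right is nonnegative, which proves \eqref{eq:key2}.
\end{proof}

\subsubsection{Remark (origin of the threshold)}

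At noninteger $r$, the kernel $K$ need not be positive semidefinite. The proof does not require this, because a Gaussian trial Hamiltonian couples at most two replicas at a time. All terms of order three and higher in Eq.~\eqref{eq:taylor} are integrated against the data distribution alone, which is a positive measure. The cubic term is a square with coefficient $\binom r3$, and the remainder has the sign of $\binom r4$. The set $\gW$ consists exactly of those $r>0$ for which $\binom r2$, $\binom r3$ and $\binom r4$ are all nonnegative.

\subsection{A corrected bound for $r\ge1$}

\begin{proof}[Proof of Theorem~\ref{thm:corrected}]
We use a planting argument with $k$ true replicas. Put $p=r/k\ge1$, $X=(\theta^1,\dots,\theta^k)$ and $\Pi=\pi^{\otimes k}$. Let $P_\xi=\gN(m+\xi,\chi)^{\otimes k}$ and $\bar P=\E_\xi P_\xi$. Define
\begin{gather}
 W_z=\prod_{a=1}^k w_z(\theta^a),\qquad \bar W_z=\int W_z\,dP_\xi=\bar w_z(m+\xi)^k,\\
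 U=\prod_{z\in D}W_z,\qquad \bar U=\prod_{z\in D}\bar W_z,\qquad Y=Z^k=\int U\,d\Pi,\\
 a(X,\xi)=n\E_z\big[W_z\bar W_z^{p-1}-1\big],\qquad \bar a(\xi)=\int a\,dP_\xi=n\E_z\big[\bar W_z^{p}-1\big].
\end{gather}
Both $a$ and $\bar a$ lie in $[-n,0]$, and $\E_\xi\bar a=n(J_r-1)$.

Under a new law $\Q$, draw $\xi\sim\gN(0,q)$, then $X\sim P_\xi$, and then a Poisson dataset $D$ with intensity $nW_z\bar W_z^{p-1}\pdata(dz)$. Given $(\xi,X)$, this dataset has density $U\bar U^{p-1}e^{-a}$ with respect to the original one. Hence
\begin{equation}
 \E Z^r=\int\E\big[UY^{p-1}\big]\,d\Pi=\E_\Q\Big[\frac{d\Pi}{d\bar P}(X)\,e^{a}\,(Y/\bar U)^{p-1}\Big].
\end{equation}
Jensen's inequality and $\KL(\bar P\|\Pi)=-S_k$ give
\begin{equation}
 \Phi_r\ge S_k+n(J_r-1)+(p-1)\,\E_\Q\log(Y/\bar U).
 \label{eq:plant}
\end{equation}

To bound the last term, set
\[
 L(\xi,D)=e^{\bar a}\,\bar U^{-1}\int Ue^{-a}\,dP_\xi .
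\]
This is the density of $\Q(dD\mid\xi)$ with respect to the Poisson law with intensity $n\bar W_z^p\pdata(dz)$. Thus $\E_\Q\log L$ is an averaged relative entropy and is nonnegative. The conditional law of $X$ given $(\xi,D)$ has density $Ue^{\bar a-a}/(\bar UL)$ with respect to $P_\xi$, so
\begin{equation}
 \frac{Y}{\bar U}=L\;\E_\Q\Big[e^{a-\bar a}\frac{d\Pi}{dP_\xi}(X)\,\Big|\,\xi,D\Big].
\end{equation}
Apply Jensen's inequality again and use $\E_\Q[a-\bar a]=0$. We obtain
\begin{gather}
 \E_\Q\log(Y/\bar U)\ge-\E_\xi\KL(P_\xi\|\Pi)=-ks_0,\\
 s_0=\tfrac12\big(|m|^2+\Tr(q+\chi)-N-\log\det\chi\big).
\end{gather}
The same argument shows that the negative part of $\log(Y/\bar U)$ is integrable, which justifies \eqref{eq:plant}.

Finally, $S_r=\frac12\log[\det(\chi+rq)/\det\chi]-rs_0$. Therefore
\[
 S_k-(r-k)s_0=S_r-\frac12\log\frac{\det(\chi+rq)}{\det(\chi+kq)},
\]
and the first inequality follows from \eqref{eq:plant}. The second follows from $\chi+rq\preceq(r/k)(\chi+kq)$.
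\end{proof}

\section{Application to Linear Models}
\label{sec:linear}

We now take $z=(x,y)$ and consider two losses. Linear regression has $l=\frac12(y-x\cdot\theta)^2$. Our binary classifier has $y=\pm1$ and $l=-\log\sigma(y\,x\cdot\theta)$, where
\begin{equation}
 \sigma(u)=\begin{cases}\frac14e^{1+2u},&u\le-\frac12,\\[2pt] \frac12(1+u),&|u|\le\frac12,\\[2pt] 1-\frac14e^{1-2u},&u\ge\frac12.\end{cases}
 \label{eq:sigma}
\end{equation}
This is a $C^1$ sigmoid with $\sigma(u)+\sigma(-u)=1$. The ratio $\sigma'/\sigma$ is nonincreasing with values in $(0,2]$, so $-\log\sigma$ is convex and Lipschitz. Also, $|\sigma''|\le4\sigma$ almost everywhere.

\subsection{Linear regression}

\begin{theorem}\label{thm:regression}
For linear regression with any distribution of $(x,y)$, the bound \eqref{eq:bound} holds for every real $r\ge1$.
\end{theorem}

\begin{proof}
We verify \eqref{eq:key2}. The Gibbs measure is now Gaussian, and we make it standard by an affine change of variables. Let $\gV$ be the class of multipliers $e^{P(e\cdot\theta)}$, where $e$ is a unit vector and $P$ is a concave polynomial of degree at most two. This class contains every $w_z$.

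For $v\in\gV$, the function $v/\langle v\rangle$ is the density of $\gN(\mu e,I_N-bee^\top)$ relative to the Gibbs measure, for some $\mu\in\R$ and $0\le b<1$. All such $(e,\mu,b)$ occur. With $\tau=e\cdot e'$, a Gaussian integral (Mehler's formula) gives
\begin{equation}
 1+C(v,v')=(1-\tau^2bb')^{-1/2}\exp\frac{2\tau\mu\mu'-\tau^2(b'\mu^2+b\mu'^2)}{2(1-\tau^2bb')}.
 \label{eq:mehler}
\end{equation}
Let $\tilde v\in\gV$ have parameters $(e,\sqrt r\mu,b)$. Then
\begin{equation}
 \big(1+C(v,v')\big)^r=(1-\tau^2bb')^{-(r-1)/2}\,\big(1+C(\tilde v,\tilde v')\big).
\end{equation}
For $r\ge1$, each factor is $1$ plus a positive semidefinite kernel. For the first factor this follows from its power series in $\tau^2bb'$, which has nonnegative coefficients. For the second it holds because $C$ is a covariance. By the Schur product theorem, $K-\rho\otimes\rho$ is positive semidefinite on $\gV$.

Diagonalize $I_N-\chi^{-1}$ and $\Delta$ in the original coordinates. Replace the derivatives in $\gT$ by finite differences of step $\epsilon$, using $\delta\Lambda=\epsilon ee^\top$ and $\delta h=\pm\epsilon e$ along the eigenvectors, and $\delta h=\epsilon h_\ast$. All multipliers involved lie in $\gV$. The resulting functional $\gT_\epsilon$ is integration against a finite signed measure, carried by a set on which $K-\rho\otimes\rho$ is bounded. Hence
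\[
 (\gT_\epsilon\otimes\gT_\epsilon)K\ge(\gT_\epsilon\rho)^2 .
\]
The derivative bounds \eqref{eq:dom} in Appendix~\ref{app:path} are uniform in the dataset, so we may let $\epsilon\to0$.
\end{proof}

\subsection{Counterexamples}

The ranges in Theorems~\ref{thm:main} and \ref{thm:regression} cannot be enlarged. Neither can the order $N$ in Theorem~\ref{thm:corrected} be reduced, when $r>1$ lies outside $\gW$.

\begin{theorem}\label{thm:counter}
Let $r>0$ with $r\notin\gW$. There are $\alpha_r,c_r>0$ such that, for every $N$, there is a linear model with finitely supported $\pdata$ and $n=\alpha_rN$ in which $\gF_r$ has exactly one stationary point, and the stationary value satisfies
\begin{equation}
 \gF_r^\ast\ge\Phi_r+c_rN.
\end{equation}
The model is a linear regression if $r<1$, and the classifier \eqref{eq:sigma} if $r>1$. The same statement holds with $\gF_r^\ast\le\Phi_r-c_rN$ for another linear regression.
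\end{theorem}

We begin in one dimension. In this subsection $\langle\cdot\rangle$ is the average over $\pi$. Write $\rho_z=\rho(w_z)$, $C_{zz'}=C(w_z,w_{z'})$, and
\begin{equation}
 \mu_z=\frac{\langle\theta w_z\rangle}{\langle w_z\rangle},\qquad \kappa_z=\frac{\langle(\theta^2-1)w_z\rangle}{\langle w_z\rangle}.
\end{equation}

\begin{lemma}\label{lem:dilute}
Let $N=1$, $r>0$ and $r\ne1$. Take either of the two losses, with a fixed finitely supported $\pdata$. For all sufficiently small $n$, $\gF_r$ has exactly one stationary point, and
\begin{gather}
 \Phi_r-\gF_r^\ast=\tfrac12n^2\,\Gamma+O(n^3),\\
 \Gamma=\E_{z,z'}\Big[\rho_z\rho_{z'}\Big((1+C_{zz'})^r-1-r\mu_z\mu_{z'}-\frac r2\kappa_z\kappa_{z'}-\binom r2\mu_z^2\mu_{z'}^2\Big)\Big].
 \label{eq:Gamma}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:dilute}.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We first find one-dimensional examples with $\Gamma<0$.

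\emph{The gaps $1<r<2$ and $2<r<3$.} Use the classifier with a deterministic input $x=\epsilon$. The function $2w_z-1-y\epsilon\theta$ vanishes for $|\theta|\le1/(2\epsilon)$ and grows at most linearly. Its norm in $L^2(\pi)$ is therefore smaller than every power of $\epsilon$. Up to errors of that size,
\begin{equation}
 \rho_z=2^{-r},\qquad\mu_z=y\epsilon,\qquad\kappa_z=0,\qquad C_{zz'}=yy'\epsilon^2,
 \label{eq:coin}
\end{equation}
and hence
\begin{equation}
 4^r\,\Gamma=\binom r3(\E y)^2\epsilon^6+\binom r4\epsilon^8+O(\epsilon^{10}).
\end{equation}
For $1<r<2$, take $y=1$ and note that $\binom r3<0$. For $2<r<3$, take uniformly random labels and note that $\binom r4<0$. In both cases $\Gamma<0$ for small $\epsilon$.

\emph{The range $0<r<1$.} Use linear regression with $\pdata$ concentrated at one point $(x,y)$. The parameters in Eq.~\eqref{eq:mehler} are $b=x^2/(1+x^2)$ and $\mu=xy/(1+x^2)$, and $\kappa=\mu^2-b$. Any $b\in(0,1)$ and $\mu\in\R$ can be obtained. We have
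\begin{equation}
 \frac{\Gamma}{\rho_z^2}=(1-b^2)^{-r/2}e^{r\mu^2/(1+b)}-1-r\mu^2-\frac r2(\mu^2-b)^2-\binom r2\mu^4 .
 \label{eq:onepoint}
\end{equation}
Choose $r\mu^2=3b$. The terms of order $b$ and $b^2$ cancel, leaving
\[
 \Gamma/\rho_z^2=\tfrac32(r-1)b^3+O(b^4),
\]
which is negative for small $b$.

\emph{The opposite sign.} Take $(x,y)=(1,0)$ in Eq.~\eqref{eq:onepoint}. Then $\Gamma/\rho_z^2=(1-\frac14)^{-r/2}-1-\frac r8>0$ for every $r>0$.

\emph{Dimension $N$.} Fix $\alpha_r$ so small that Lemma~\ref{lem:dilute}, at $n=\alpha_r$, gives a unique stationary point and an error with the sign of $\Gamma$ in both examples for the given $r$. Draw $(x,y)$ from one of these examples and an independent uniform index $i\in\{1,\dots,N\}$. Use the input $xe_i$, where $e_i$ is the $i$-th coordinate vector, and let $n=\alpha_rN$.

The coordinates receive independent Poisson datasets, so $\Phi_r$ is $N$ times its one-dimensional value. The term $J_r$ does not depend on the off-diagonal entries of $q$ and $\chi$. Stationarity in those entries says that $(\chi+rq)^{-1}$ and $(r-1)\chi^{-1}+(\chi+rq)^{-1}$ are diagonal. Since $r\ne1$, both $\chi$ and $q$ are diagonal. The remaining equations decouple into $N$ copies of the one-dimensional ones. The stationary point is therefore unique, and $\gF_r^\ast$ is also multiplied by $N$.
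\end{proof}

\subsection{The limit $r\to0$}

Learning curves are derived from $f=\lim_{r\to0}\gF_r/r$, whose stationary value approximates $\E\log Z$. In this limit no expansion in $n$ is needed.

\begin{proposition}\label{prop:zero}
Consider linear regression with $N=1$, $x=1$, and responses of mean $\bar y$ and variance $s^2$. For every $n>0$, the function $f$ has exactly one stationary point, and
\begin{equation}
 \E\log Z-f^\ast=d_0(n)+d_1(n)\,(\bar y^2-s^2),
\end{equation}
where $d_0$ and $d_1>0$ depend only on $n$. In particular, the error is unbounded above and below.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:F} gives
\begin{equation}
 2f=\log\chi+\frac q\chi-(m^2+q+\chi-1)-n\log(1+\chi)-n\,\frac{s^2+(\bar y-m)^2+q}{1+\chi}.
\end{equation}
Stationarity in $q$ gives $\chi^2+n\chi=1$, which has one positive root. At this root,
\[
 \frac{n}{1+\chi}=\frac{1-\chi}{\chi}=n-1+\chi .
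\]
Stationarity in $m$ gives $m=\bar y(1-\chi)$. Stationarity in $\chi$ then reads
\[
 q\Big(\frac{(1+\chi)^2}{\chi^2}-n\Big)=n(s^2+\bar y^2\chi^2).
\]
Since $n<1/\chi$, this determines a unique $q\ge0$. Up to a term depending only on $n$,
\begin{equation}
 -2f^\ast=\bar y^2(1-\chi)+s^2(n-1+\chi).
\end{equation}

On the other hand,
\[
 -2\log Z=\log(1+|D|)+\sum_iy_i^2-\frac{(\sum_iy_i)^2}{1+|D|}.
\]
Let $g=\E(1+|D|)^{-1}=(1-e^{-n})/n$. Again up to a term depending only on $n$,
\begin{equation}
 -2\,\E\log Z=\bar y^2(1-g)+s^2(n-1+g).
\end{equation}
Thus $d_1=(g-\chi)/2$. Since $\sinh(n/2)>n/2$, we have $g^2+ng-1=g^2-e^{-n}>0$, and so $g>\chi$.
\end{proof}

Restoring $\beta$ multiplies $\bar y^2$ and $s^2$ by $\beta$. Errors of both signs therefore persist in the zero-temperature prediction for the minimal training objective.

\subsection{Remark on non-Gaussian trial Hamiltonians}

A natural refinement is to use, as the trial system, the replicated system of another data distribution. Let $\Phi_r(\nu)$ denote $\log\E_\nu Z^r$ for a Poisson dataset with finite intensity measure $\nu$. For integer $r$, Jensen's inequality in Eq.~\eqref{eq:GC} gives
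\begin{equation}
 \Phi_r(\nu)\ge\Phi_r(\nu_0)+\int\Big(\frac{\E_{\nu_0}Z(D+z)^r}{\E_{\nu_0}Z(D)^r}-1\Big)(\nu-\nu_0)(dz).
 \label{eq:rich}
\end{equation}
This refinement loses every noninteger replica number.

\begin{proposition}\label{prop:rich}
For every noninteger $r>0$, inequality \eqref{eq:rich} fails for the classifier \eqref{eq:sigma} with $N=1$ and some finitely supported $\nu,\nu_0$.
\end{proposition}

\begin{proof}
Put $p=\lceil r\rceil+1$, so that $\binom rp<0$. Use the data points $(x,y)=(j\epsilon,1)$ for $j=0,\dots,p$. Then $\Phi_r$ is an analytic function of the $p+1$ masses of $\nu$, and the right side of \eqref{eq:rich} is its tangent plane at $\nu_0$.

As in Eq.~\eqref{eq:coin}, the Hessian at $\nu=0$ is
\[
 H_{ij}=\langle w_iw_j\rangle^r-\langle w_i\rangle^r\langle w_j\rangle^r=4^{-r}\big((1+\epsilon^2ij)^r-1\big),
\]
up to errors smaller than every power of $\epsilon$. This is essentially the matrix of FitzGerald and Horn \cite{FH}. The vector $u_j=(-1)^{p-j}\binom pj$ satisfies $\sum_ju_jj^k=0$ for $k<p$, and $\sum_ju_jj^p=p!$. Hence
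\[
 u^\top Hu=4^{-r}\binom rp(p!)^2\epsilon^{2p}+O(\epsilon^{2p+2})<0
\]
for small $\epsilon$. By continuity, the Hessian is also negative along $u$ at some $\nu_0$ with small positive masses. Then \eqref{eq:rich} fails at $\nu=\nu_0+tu$ for small $t>0$.
\end{proof}

\section{Summary and Conclusion}
\label{sec:summary}

We have determined where the grand canonical variational principle remains an inequality after continuation in the replica number. The table gives, for each class, the exact set of $r>0$ on which the bound holds for all its members.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Loss & Trial system & Replica numbers\\
\hline
squared & RS Gaussian & $[1,\infty)$\\
any nonnegative & RS Gaussian & $\{1,2\}\cup[3,\infty)$\\
any nonnegative & another data distribution & $\{1,2,3,\dots\}$\\
\hline
\end{tabular}
\end{center}

In the second row, restricting to linear models with convex losses does not enlarge the set. For $r\in(1,2)\cup(2,3)$, the largest possible value of $\gF_r-\Phi_r$ in dimension $N$ lies between $c_rN$ and $\frac N2\log(r/\lfloor r\rfloor)$. We have not determined the sharp constant.

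These results bear on the question about maximization and minimization in Ref.~\cite{Takahashi}. For $r\in\gW$, maximizing over all variational parameters gives a lower bound for every model. For $0<r<1$ and in the limit $r\to0$, no way of choosing a stationary point gives a bound in either direction, even for linear regression. This does not contradict the accuracy of the learning curves reported there, but it shows that a guarantee for them cannot come from a general one-sided variational inequality for the RS functional. We have not classified the signature of the saddle point in general, nor treated trial Hamiltonians with replica symmetry breaking. Both are natural next questions.

\appendix

\section{Proof of Lemma~\ref{lem:path}}
\label{app:path}

\emph{Differentiation.} A derivative $\partial G$ of fixed order in $(\Lambda,h)$ is $G$ times a polynomial in Gibbs moments. By H\"older's inequality, it is bounded by a constant times $G\langle(1+|\theta|)^p\rangle$ for some $p$. This product equals $G^{(r-1)/r}$ times an unnormalized integral of $(1+|\theta|)^p$. Since $r\ge1$ and $w_z\le1$, both factors increase when $D$ is replaced by the empty set. Thus
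\begin{equation}
 |\partial G(\Lambda,h,D)|\le\text{const}\cdot(1+|h|)^p\,e^{\frac r2h^\top\Lambda^{-1}h},
 \label{eq:dom}
\end{equation}
uniformly in $D$ and locally uniformly in $\Lambda\succ0$.

Write $h_t=(1-t)h_\ast+\sqrt{1-t}\,\Delta^{1/2}g$ with $g\sim\gN(0,I_N)$. The matrix
\[
 \Lambda_t-r(1-t)\Delta=(1-t)\Sigma^{-1}+tI_N
\]
is positive definite for all $t\in[0,1]$. Therefore the norm of $r(1-t)\Delta^{1/2}\Lambda_t^{-1}\Delta^{1/2}$ is bounded away from $1$. Along the path, the right side of \eqref{eq:dom} is at most a constant times $e^{\gamma|g|^2/2}$ with $\gamma<1$, which is integrable.

We may thus differentiate under the expectation. Gaussian integration by parts, together with the Poisson identity
\[
 \frac{d}{dt}\E F(D_t)=n\,\E\,\E_z[F(D_t+z)-F(D_t)]
\]
for bounded $F$, gives $M'=\E\,\gA G$. Applying the same argument to $\gA G$ gives $M''=\E\,\gA^2G$. Continuity at $t=1$ follows from the same bound, and $M(1)=\E Z^r$ by definition.

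\emph{The tangent at $t=0$.} At $t=0$ we have $G=(\det\chi)^{r/2}e^{\frac r2h^\top\chi h}$, and the Gibbs measure is $\gN(\chi h,\chi)$. We use the identities
\[
 I_N-r\Delta\chi=\Sigma^{-1}\chi,\qquad \Sigma\Delta=q\chi^{-1}.
\]
Gaussian integration gives
\begin{equation}
 \log M(0)=\frac{r-1}2\log\det\chi+\frac12\log\det\Sigma+\frac r2m^\top\Sigma^{-1}m .
 \label{eq:M0}
\end{equation}
After tilting by $G/M(0)$, the field $h$ is Gaussian with mean $\chi^{-1}m$ and covariance $\chi^{-1}q\chi^{-1}$. Equivalently, $\chi h\sim\gN(m,q)$.

Under this tilted law, the four terms of $\gA G/G$ in Eq.~\eqref{eq:A} have averages
\begin{gather*}
 -\frac r2\Tr\big[(I_N-\chi^{-1})(mm^\top+q+\chi)\big],\qquad -r\,m^\top\Sigma^{-1}m,\\
 -\frac r2\Tr\big[\Delta(\Sigma+rmm^\top)\big],\qquad n(J_r-1).
\end{gather*}
Since $\Tr(\Delta\Sigma)=\Tr(q\chi^{-1})$ and $r\Delta=\chi^{-1}-\Sigma^{-1}$, their sum is
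\begin{equation}
 \frac{M'(0)}{M(0)}=-\frac r2\big(|m|^2+\Tr(q+\chi)-N\big)-\frac r2m^\top\Sigma^{-1}m+n(J_r-1).
\end{equation}
Adding Eq.~\eqref{eq:M0} gives $\gF_r$.

\section{Proof of Lemma~\ref{lem:dilute}}
\label{app:dilute}

Let $\bar w=\bar w_z(m+\xi)$, with primes denoting derivatives in the argument. Define
\begin{equation}
 A_1=\E_{z,\xi}[\bar w^{r-1}\bar w'],\qquad A_2=\E_{z,\xi}[\bar w^{r-1}\bar w''],\qquad B=\E_{z,\xi}[\bar w^{r-2}(\bar w')^2]\ge0 .
\end{equation}
The heat equation gives
\begin{equation}
 \partial_mJ_r=rA_1,\qquad\partial_\chi J_r=\frac r2A_2,\qquad\partial_qJ_r=\frac r2\big(A_2+(r-1)B\big).
 \label{eq:dJ}
\end{equation}
Higher derivatives are averages of $\bar w^r$ times polynomials in the ratios $\bar w^{(j)}/\bar w$.

\emph{Regularity.} We claim that $A_1,A_2,B$ are bounded on the whole parameter domain, and that $J_r,A_1,A_2,B$ have bounded derivatives of every fixed order on the box
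\[
 (m,q,\chi)\in[-1,1]\times[0,1]\times[\tfrac12,2].
\]
For the squared loss, $\bar w_z(u)=(1+x^2\chi)^{-1/2}e^{-\zeta^2/2}$ with $\zeta=(y-xu)/\sqrt{1+x^2\chi}$. Each ratio is bounded by a polynomial in $|\zeta|$, uniformly in $\chi$, and $\bar w^r\le e^{-r\zeta^2/2}$. Both claims follow.

For the classifier, $|\bar w'|\le2|x|\bar w$ and $|\bar w''|\le4x^2\bar w$, which gives the first claim. For $\chi\in[\frac12,2]$, put all derivatives on the Gaussian kernel and use
\[
 e^{-2|x\eta|}\le \frac{w_z(u+\eta)}{w_z(u)}\le e^{2|x\eta|}.
\]
This bounds each ratio uniformly in $u$ and gives the second claim.

\emph{Uniqueness.} By Eq.~\eqref{eq:dJ} and $r\ne1$, the stationarity conditions are
\begin{equation}
 m=nA_1,\qquad \frac1\chi=1-n(A_2-B),\qquad \frac1{\chi+rq}=1-n\big(A_2+(r-1)B\big).
\end{equation}
For small $n$, the last condition can be replaced by
\begin{equation}
 q=\frac{nB}{[1-n(A_2-B)]\,[1-n(A_2+(r-1)B)]}.
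\end{equation}
Since $A_1,A_2,B$ are globally bounded, every solution is within $O(n)$ of $(m,q,\chi)=(0,0,1)$. These equations define a map of the box into itself with Lipschitz constant $O(n)$. For small $n$ there is therefore exactly one solution.

\emph{The stationary value.} Gaussian integration by parts shows that, at $(0,0,1)$,
\[
 J_r=\E_z\rho_z,\qquad A_1^0=\E_z[\rho_z\mu_z],\qquad A_2^0=\E_z[\rho_z\kappa_z],\qquad B^0=\E_z[\rho_z\mu_z^2].
\]
Put $s=q+\chi-1$. The solution satisfies $(m,s,q)=n(A_1^0,A_2^0,B^0)+O(n^2)$. At this point,
\begin{align}
 S_r&=-\frac r2m^2-\frac r4s^2-\frac{r(r-1)}4q^2+O(n^3),\\
 J_r&=\E_z\rho_z+rA_1^0m+\frac r2A_2^0s+\frac{r(r-1)}2B^0q+O(n^2).
\end{align}
Therefore
\begin{equation}
 \gF_r^\ast=n(\E_z\rho_z-1)+\frac{n^2}2\Big[r(A_1^0)^2+\frac r2(A_2^0)^2+\binom r2(B^0)^2\Big]+O(n^3).
\end{equation}
Finally, since $0<Z\le1$, expanding the Poisson average up to datasets of size two gives
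\begin{equation}
 \Phi_r=n(\E_z\rho_z-1)+\frac{n^2}2\,\E_{z,z'}\big[\rho_z\rho_{z'}\big((1+C_{zz'})^r-1\big)\big]+O(n^3).
\end{equation}
Subtracting the two expansions proves Eq.~\eqref{eq:Gamma}.

\end{document}
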